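# A Short Proof of Schröder's Theorem on Computing Error Bounds

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that a real system $u=Mu+s$ in $m$ unknowns is treated by the iteration

$$u_{n+1}=Mu_n+s\qquad(n=0,1,2,\dots),\tag{1.1}$$

and that a matrix $B$ with

$$|M|\le B\tag{1.2}$$

is available. Inequalities and absolute values of vectors and matrices are understood entry by entry. Schröder [8] accompanies (1.1) by a second iteration,

$$w_0\ge0,\qquad w_{n+1}=Bw_n+\delta_{n+1},\qquad \delta_{n+1}=|u_{n+1}-u_n|,\tag{1.3}$$

which stops at the first index $p$ that passes the test

$$w_{p+1}\le w_p.\tag{1.4}$$

The vector $w_p$ then bounds the error of $u_p$ (Theorem 2). The main result of [8] is that such an index exists whenever $B$ is irreducible and noncyclic and has spectral radius $\rho(B)<1$ (Theorem 3).

Schröder's proof, the only earlier one known to us, decomposes $w_n-w_{n+1}$ along the spectrum of $B$. If $\rho(M)<\rho(B)$, the remainder is controlled by a product of infinite series. If $\rho(M)=\rho(B)$, a theorem of Wielandt determines the form of $M$, and two subcases follow. A nonzero $w_0$ requires a further argument.

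We replace all of this by one chain of three inequalities. When (1.3) is solved explicitly, the contributions of $\delta_1,\delta_2,\dots$ form a decreasing sequence. Hence the last few make up only a small fraction of the sum, while all the others carry a high power of $B$ and shrink by a fixed factor at each step. No cases arise, and the spectrum of $M$ plays no part. The only outside result used is the Perron–Frobenius theorem, from which [8] also starts.

Section 2 derives the error bound, and Section 3 contains the new proof. Theorems 1–3 are numbered as in [8]. The argument also gives a bound for $p$ that depends on $B$ alone, and it identifies the matrices $B\ge0$ for which the method stops for all data (Theorem 4). Section 4 applies this to successive displacements, where $B$ is reducible. There we assume an irreducible coefficient matrix with positive diagonal and symmetric zero pattern, and $\rho(B)<1$.

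Related componentwise estimates are given by Schmidt [6] and Yamamoto [9]. Stopping theorems for interval iterations, which differ from (1.3), are due to Rump [5] and Mayer [4]. The entrywise comparison of successive powers used below is familiar from Collatz's quotient bounds [1] and the power method.

**2. Derivation of the Error Bound.** From $u_{n+1}-u_n=M(u_n-u_{n-1})$ and (1.2) we obtain

$$0\le\delta_{n+1}\le B\delta_n\qquad(n=1,2,\dots).\tag{2.1}$$

Section 3 needs nothing else from this section. For completeness, we deduce Schröder's error bounds by the classical majorant argument.

**Theorem 1.** *Let $v\ge0$ satisfy $\delta_{p+1}\le v-Bv$ for some $p\ge0$. Then $u_n$ tends to a solution $u^*$ of $u=Mu+s$, and*

$$|u^*-u_n|\le B^{n-p}v\qquad(n\ge p).$$

**Proof.** Put $z_n=B^{n-p}v\ge0$ for $n\ge p$. By (2.1),

$$0\le\delta_{n+1}\le B^{n-p}\delta_{p+1}\le z_n-z_{n+1}.$$

Thus the $z_n$ decrease and converge, and summation gives $|u_N-u_n|\le z_n-z_N\le z_n$ for $N\ge n$. So $\{u_n\}$ is a Cauchy sequence. Its limit solves the system by (1.1), and $N\to\infty$ gives the bound. ∎

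The test (1.4) says precisely that $\delta_{p+1}\le w_p-Bw_p$. Taking $v=w_p\ge0$, we get the following.

**Theorem 2.** *If (1.4) holds, then $u_n$ tends to a solution $u^*$, and $|u^*-u_n|\le B^{n-p}w_p$ for $n\ge p$.*

**3. Termination of the Method.** We use the Perron–Frobenius theorem in its standard limit form ([2]; [3, Section 8.5]): *if $B\ge0$ is irreducible and noncyclic, that is, primitive, then $\lambda=\rho(B)>0$ and*

$$\lambda^{-n}B^n\to P\qquad(n\to\infty),\tag{3.1}$$

*where all entries of $P$ are positive.* This follows at once from the form used in [8]. Indeed, $\lambda$ is a simple eigenvalue that exceeds all others in modulus, so $\lambda^{-n}B^n$ tends to the projection $\varphi\psi^T/(\psi^T\varphi)$, where $\varphi$ and $\psi$ are positive eigenvectors of $B$ and $B^T$ for $\lambda$.

**Theorem 3.** *Let $B\ge|M|$ be irreducible and noncyclic, with $\rho(B)<1$. Then, for any $s$, $u_0$ and $w_0\ge0$, the test (1.4) holds for all sufficiently large $p$.*

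**Proof.** Fix $\theta$ with $\lambda<\theta<1$. By (3.1), the matrices $\lambda^{-i}(\theta B^i-B^{i+1})$ tend to $(\theta-\lambda)P$, whose entries are positive. Hence there is an integer $k\ge0$ such that

$$B^{i+1}\le\theta B^i\qquad(i\ge k).\tag{3.2}$$

The solution of (1.3) is

$$w_n=B^nw_0+\sum_{j=1}^{n}B^{n-j}\delta_j.\tag{3.3}$$

By (2.1), the $n+1$ terms of the corresponding sum for $w_{n+1}$ decrease:

$$B^n\delta_1\ge B^{n-1}\delta_2\ge\dots\ge\delta_{n+1}.$$

For $n>k$, their mean is therefore at most the mean of the first $n-k$ of them. With $c_n=(n+1)/(n-k)\ge1$, this gives the first inequality in

$$
\begin{aligned}
w_{n+1}&\le c_n\Big(B^{n+1}w_0+\sum_{j=1}^{n-k}B^{n+1-j}\delta_j\Big)\\
&\le\theta c_n\Big(B^{n}w_0+\sum_{j=1}^{n-k}B^{n-j}\delta_j\Big)\\
&\le\theta c_n\,w_n.
\end{aligned}\tag{3.4}
$$

The second is (3.2), applied to each term, and the third holds because all terms of (3.3) are nonnegative. Since $c_n\to1$ and $\theta<1$, we have $w_{n+1}\le w_n$ for all large $n$. ∎

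**Remark.** The sequence $\{u_n\}$ entered only through (2.1). Theorem 3 thus holds, under the same conditions on $B$, for any iteration $u_{n+1}=T(u_n)$ with $|T(u)-T(v)|\le B|u-v|$.

The proof of Schröder's theorem is now complete. Its hypotheses on $B$ served only to obtain (3.2), and we show next that this inequality is exactly what the method requires.

**Theorem 4.** *For any matrix $B\ge0$, the following are equivalent.*

(a) *$B^{k+1}\le\theta B^k$ for some integer $k\ge0$ and some $\theta$ with $0<\theta<1$.*

(b) *For every $M$ with $|M|\le B$ and all $s$, $u_0$ and $w_0\ge0$, some index $p$ satisfies (1.4).*

*If* (a) *holds, then for all these data (1.4) is satisfied by every integer*

$$p\ge\frac{k+\theta}{1-\theta}.\tag{3.5}$$

**Proof.** Multiplying (a) by powers of $B$ gives (3.2), and hence (3.4). Condition (3.5) implies $p>k$ and $\theta c_p\le1$. This proves (b) and the last assertion.

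Conversely, assume (b). Choose $M=B$, $u_0=w_0=0$ and $s=e_i$, the $i$th unit vector. Then $\delta_n=B^{n-1}e_i$ and $w_n=nB^{n-1}e_i$ for $n\ge1$. Let $p_i$ be an index satisfying (1.4). We have $p_i\ge1$ because $w_1=e_i$, so the test reads

$$B^{p_i}e_i\le\frac{p_i}{p_i+1}\,B^{p_i-1}e_i.$$

Put $q=\max_i p_i$ and multiply by $B^{q-p_i}$. This gives (a), column by column, with $k=q-1$ and $\theta=q/(q+1)$. ∎

**4. Examples and an Application.**

**Example 1.** Let $m=1$ and $M=B=\theta\in(0,1)$, with $u_0=w_0=0$ and $s=1$. Then $w_n=n\theta^{n-1}$, and (1.4) holds exactly when $p\ge\theta/(1-\theta)$. So (3.5) is sharp for $k=0$.

**Example 2.** Let

$$B=\begin{pmatrix}0&\beta\\ \beta&0\end{pmatrix},\qquad 0<\beta<1.$$

The positive entries of $B^k$ and $B^{k+1}$ occupy different positions. By Theorem 4, the method fails for some data, although $\rho(B)<1$. Schröder observed a failure for a 2-cyclic matrix numerically [8, Example 4].

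**Successive Displacements.** Consider a system $Gu=r$ with $m\ge2$ and all $g_{ii}>0$. Write $G=D-C_1-C_2$, with $D$ diagonal, $C_1$ strictly lower triangular and $C_2$ strictly upper triangular. The method of successive displacements has $M=(D-C_1)^{-1}C_2$ and $s=(D-C_1)^{-1}r$. The majorant used in [8] is

$$B=(D-|C_1|)^{-1}|C_2|=(I+L+\dots+L^{m-1})U,\tag{4.1}$$

where $L=D^{-1}|C_1|$ and $U=D^{-1}|C_2|$. Its first column vanishes, so $B$ is reducible and Theorem 3 does not apply. Theorem 4 can be used instead. The description of $B$ by walks in the next proof is standard; see Schneider [7] for the general theory.

**Theorem 5.** *In this setting, let $G$ be irreducible, with $g_{ij}\ne0$ if and only if $g_{ji}\ne0$, and let the matrix (4.1) satisfy $\rho(B)<1$. Then, for all $r$, $u_0$ and $w_0\ge0$, the test (1.4) holds for every $p$ beyond an index depending only on $G$.*

**Proof.** Allow a step $i\to j$ when $i\ne j$ and $g_{ij}\ne0$. By (4.1), $b_{ij}>0$ exactly when some walk from $i$ to $j$ consists of zero or more descending steps followed by one ascending step. Let $J$ be the set of indices at which an ascending step ends. It is nonempty, and the columns of $B$ outside $J$ vanish. Put $F=(b_{ij})_{i,j\in J}$.

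For $j\in J$, the symmetry of the zero pattern gives a walk $j\to h\to j$ with $h<j$. Hence $b_{jj}>0$. Given $i,j\in J$, take a walk from $i$ to $j$, append $j\to h\to j$, and cut the result after each ascending step. Every piece corresponds to a positive entry of $F$, so $F$ is irreducible. Having a positive diagonal, it is also noncyclic.

If the indices in $J$ are listed last, then for some $E\ge0$,

$$B^n=\begin{pmatrix}0&EF^{n-1}\\0&F^n\end{pmatrix}\qquad(n\ge1).$$

Thus $\rho(F)=\rho(B)<1$. As in (3.2), $F^{k+1}\le\theta F^k$ for some $k\ge0$ and some $\theta\in(0,1)$. It follows that $B^{k+2}\le\theta B^{k+1}$, and Theorem 4 applies. ∎
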